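# A One-Identity Proof of Correctness for Sequential Causal Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Lee, Yang and Park that their *SCD* algorithm recovers a Bayesian network from a variable ordering, with one conditional independence test per pair of variables. The proof is a single cancellation in the product that defines the network. It needs no d-separation, moral graph, Markov blanket theorem or case analysis, and it allows zero probabilities. We compare it with the existing arguments and draw two consequences for the errors that the algorithm can make.

## 1 Introduction

Prediction and diagnosis benefit from knowing which variables of a domain depend directly on which others. A Bayesian network [1] records this knowledge in a graph, which often has to be learned from data. When an ordering of the variables is known, the *SCD* (Sequential Causal Discovery) algorithm of Lee, Yang and Park [2] decides each possible arc with a single test. Its authors justify the test by classifying paths in the graph. We instead compute the conditional distribution that the test examines, and read the theorem from the formula. The grouping of factors in this computation is classical, and we take it from Pearl [3].

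## 2 Bayesian Networks

Structure learning methods either optimize a score [4] or test independence constraints [5]. Several methods of the second kind use Markov blankets to reduce the number of tests [2,6,7].

Like [2], we work in the setting of [8]. A structure $S$ is a directed acyclic graph on variables $\mathcal O_1\prec\dots\prec\mathcal O_n$, in which the parents $\Pi_V$ of each variable $V$ precede $V$. The predecessors of $Y$ form the set $\mathcal V_{\prec Y}$ and induce the subgraph $S_{\prec Y}$. Lower-case letters denote values. The joint distribution of a Bayesian network is the product of its local distributions $p(v\mid\pi_V)$. Summing out the last variable repeatedly gives the same formula for every initial segment $\mathbf U$ of the ordering:

$$p(\mathbf u)=\prod_{V\in\mathbf U}p(v\mid\pi_V).\tag{1}$$

We write $X\perp Y\mid\mathbf Z$ if $p(y\mid x,\mathbf z)$ does not depend on $x$ where $p(x,\mathbf z)>0$. This is conditional independence, or equivalently $I(X;Y\mid\mathbf Z)=0$. For densities, read sums as integrals and identities as holding almost surely.

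The standing assumption of [2] is that conditional independence coincides with d-separation. Adjacent variables are never d-separated, so this includes *adjacency-faithfulness* [9]: the two ends of an arc are dependent given any set of other variables. We assume only this weaker condition.

## 3 Sequential Causal Discovery

This section proves both theorems of [2], under their original numbers.

### 3.1 SCD Algorithm

The *Markov blanket* $MB(X)_H$ of $X$ in a graph $H$ consists of the parents of $X$, its children, and the other parents of those children. We use this only as the definition of a set of vertices.

**Theorem 1.** *In an adjacency-faithful Bayesian network, let $X\prec Y$ and $\mathbf B=MB(X)_{S_{\prec Y}}$. Then $X\perp Y\mid\mathbf B$ if and only if $X\notin\Pi_Y$.*

*Proof.* Let $\mathbf R=\mathcal V_{\prec Y}\setminus(\mathbf B\cup\{X\})$. In the product (1) for $\mathcal V_{\prec Y}$, the factors of $X$ and its children involve only $x$ and $\mathbf b$, and the other factors do not involve $x$. Call the two subproducts $f(x,\mathbf b)$ and $g(\mathbf b,\mathbf r)$. Whenever $p(x,\mathbf b)>0$,

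$$p(y\mid x,\mathbf b)
=\frac{\sum_{\mathbf r}f(x,\mathbf b)\,g(\mathbf b,\mathbf r)\,p(y\mid\pi_Y)}{\sum_{\mathbf r}f(x,\mathbf b)\,g(\mathbf b,\mathbf r)}
=\frac{\sum_{\mathbf r}g(\mathbf b,\mathbf r)\,p(y\mid\pi_Y)}{\sum_{\mathbf r}g(\mathbf b,\mathbf r)}.\tag{2}$$

If $X\notin\Pi_Y$, the right side does not contain $x$, so $X\perp Y\mid\mathbf B$. If $X\in\Pi_Y$, adjacency-faithfulness gives dependence. □

The last step rests on the faithfulness assumption, as it does in [2], and some such assumption is necessary. If $X$ and $Z$ are independent fair bits and $Y=X\oplus Z$, then $\mathbf B$ is empty and $Y$ is independent of its parent $X$.

**Algorithm 1.** *SCD* (restated from [2])

> **Input:** the ordering $\mathcal O$ and an exact conditional independence test
> **Output:** a structure $H$
>
> 1. Let $H$ be the graph with the single vertex $\mathcal O_1$.
> 2. For $Y=\mathcal O_2,\dots,\mathcal O_n$ in turn:
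>    - find the set $\mathbf P$ of all $X\prec Y$ for which $X\perp Y\mid MB(X)_H$ fails;
>    - then add $Y$ to $H$ with parent set $\mathbf P$.

**Theorem 2.** *For an adjacency-faithful Bayesian network, SCD returns $S$ after $\binom n2$ tests.*

*Proof.* The first round starts with $H=S_{\prec\mathcal O_2}$. If the round for $Y$ starts with $H=S_{\prec Y}$, Theorem 1 gives $\mathbf P=\Pi_Y$. By induction the output is $S$. Each pair is tested once. □

### 3.2 Variant Without Densities

The proofs above are complete in the setting of [2]. The argument in [2] also establishes a statement about graphs, and we recover it here so that nothing is lost. Under the standing assumption of [2], it extends both theorems to distributions with no density.

An interior vertex of a path is a *collider* if both of its arcs on the path point into it. A path is *active* given $\mathbf B$ if no interior non-collider is in $\mathbf B$ and each collider is in $\mathbf B$ or has a descendant there. Two vertices are *d-separated* if no active path joins them.

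**Proposition 1.** *If $X\prec Y$ and $X\notin\Pi_Y$, then $\mathbf B=MB(X)_{S_{\prec Y}}$ d-separates $X$ and $Y$.*

*Proof.* Suppose that a path from $X$ to $Y$ is active. Its latest vertex in the ordering is $Y$, since otherwise that vertex would be a collider later than all of $\mathbf B$. Mark the arcs of the path that point into $X$ or into a child of $X$. The first arc is marked. The last points into $Y$ and is unmarked. So a marked arc meets an unmarked one at some interior vertex $W$. Their heads differ, so $W$ is not a collider. The marked arc lies in $S_{\prec Y}$, so $W\in\mathbf B$. This contradicts activity. □

This is the ancestral moral graph idea of Lauritzen et al. [10], applied to a single path.

## 4 Comparison and Consequences

We first compare the proof with the other routes to Theorem 1, and then apply (2) to the errors of the algorithm.

### 4.1 Existing Arguments

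The proof in [2] is the only one we know that was written for this theorem. Two others can be assembled from standard results. All three handle the "only if" direction as we do, so the comparison concerns the "if" direction.

1. **Path analysis [2].** Paths are divided into four cases, one of which is divided again. The step from blocked paths to independence is the soundness of d-separation [11], which must be assumed or proved separately. Identity (2) replaces both the cases and that theorem.

2. **Moralization [10].** Restrict the network to $Y$ and its predecessors, form the moral graph, and check that $\mathbf B$ separates $X$ from $Y$ in it. Then apply the theorem that, for a distribution factorizing over an undirected graph, separation implies independence. Our proof needs neither the second graph nor the theorem.

3. **The Markov blanket theorem [1,3].** This theorem says that a variable is independent of all remaining variables given its blanket. Apply it to the network on $Y$ and its predecessors. The deduction is short, but the cited theorem contains all the difficulty. Written out (see also [12, Sect. 8.2]), the argument checks that adding $Y$ leaves the blanket of $X$ unchanged, computes $p(x\mid\mathbf b,\mathbf r,y)$ by cancellation, deduces $X\perp(\mathbf R,Y)\mid\mathbf B$, and then eliminates $\mathbf R$.

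The third route is the shortest of these and the closest to ours. It cancels the factors that omit $x$, to obtain the law of $X$. We cancel the factors of $X$ and its earlier children, to obtain the law of $Y$. This is already the quantity under test, so the comparison of blankets, the intermediate independence statement and the separate elimination of $\mathbf R$ disappear. The gain over this route is modest: it is a more direct use of the same classical grouping of factors.

### 4.2 Error Analysis

Lee, Yang and Park measure experimentally how missing arcs cause later mistakes. With exact tests, superfluous arcs alone cause none.

**Corollary 1.** *Assume adjacency-faithfulness. If the round for $Y$ starts from any graph $H$ on $\mathcal V_{\prec Y}$ that contains $S_{\prec Y}$, it finds $\mathbf P=\Pi_Y$.*

*Proof.* The proof of Theorem 1 uses only that $MB(X)_{S_{\prec Y}}\subseteq\mathbf B\subseteq\mathcal V_{\prec Y}\setminus\{X\}$. This holds for $\mathbf B=MB(X)_H$. □

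Identity (2) uses no faithfulness and also holds when $X$ is a parent of $Y$. It shows that the algorithm cannot miss an influence of constant sign, a notion studied by Wellman [13].

**Corollary 2.** *Let the variables be binary and $p$ strictly positive. Suppose that for each arc $X\to Y$, changing $x$ from $0$ to $1$ either strictly raises $p(Y=1\mid\pi_Y)$ for all values of the other parents, or strictly lowers it for all of them. Then SCD returns $S$, with no faithfulness assumption.*

*Proof.* By (2), $p(Y=1\mid x,\mathbf b)$ is an average of $p(Y=1\mid\pi_Y)$ with weights that do not depend on $x$. It therefore changes with $x$ exactly when $X\in\Pi_Y$. The induction of Theorem 2 applies. □

## 5 Conclusion and Future Work

The correctness of *SCD* follows from one identity. Given $X$ and its blanket among the predecessors of $Y$, the law of $Y$ is an average of its local distributions, with weights that ignore $X$. Our results concern exact tests, which leaves two questions.

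- **Finite samples:** Bounds on the local distributions pass through the average in (2). They may give useful sample size guarantees when the blankets are small.
- **Missing arcs:** If an earlier mistake removes a variable from the conditioning set, the cancellation can fail. Bounding the resulting error would give a theoretical counterpart to the *EP power* measured in [2].
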